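\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cont}{\mathfrak{c}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}

\title{Defining the Euclidean Interior from Minkowski Erosions and Dilations:
Impossible in General, Possible with One Named Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal operators can be interpreted by erosions and dilations based on structuring elements, or by topological interior and closure. We study whether the first interpretation can express the second on $\R^d$. We prove that no finite combination of Boolean connectives and translation-invariant erosions and dilations computes the interior, whatever the structuring elements. This holds even if the inputs are restricted to possibly unbounded unions of closed grid cubes of arbitrary mesh. On arbitrary inputs, infinitary connectives and fixed points do not help, as long as finitely many structuring elements are used. In contrast, once one point is named, every spatially variant dilation can be expressed with seven translation-invariant dilations, six of which have fixed structuring elements, and the interior becomes definable. We deduce that one formula with twenty erosions and dilations, in which a single structuring element varies, represents every translation-invariant operator on nonempty bounded Borel sets. We also determine which unions of RCC-8 relations can be expressed without a named point.
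\end{abstract}

\noindent
{\small {\bf Keywords:} Mathematical morphology, modal logic, structuring element, topological interior, definability, nominals, spatial reasoning.}

\section{Introduction}

Modal logic has two familiar spatial readings. In the topological one, $\Box$ and $\Diamond$ denote interior and closure. In the morphological one~\cite{Bloch02}, they denote erosion and dilation by a structuring element. Aiguier and Bloch~\cite{AB17} brought both into the framework of stratified institutions, but through two different constructions. Quantifiers and Kripke modalities are obtained from structuring elements. The topological modalities are not: in~\cite[Section~4.3.2]{AB17}, the authors observe that the interior is not such an erosion, discard a natural candidate opening, and turn to algebraic erosions. Later work generalizes structuring elements to structuring neighborhoods~\cite{ABNP23}, and logics of metric spaces take the interior as a primitive next to the distance modalities~\cite{WZ05}.

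This leaves open how far the construction by structuring elements can be pushed. An operator which is not an erosion may still be defined by a formula that combines several erosions, dilations and Boolean connectives. If structuring elements may vary freely from point to point, the question is easy on $\R^d$, since they can enumerate a base of the topology. This is the idea behind the translation of neighborhood modalities into pairs $\Diamond\Box$~\cite{GH96,KW99}. We therefore consider the classical case of translation-invariant, or Minkowski, erosions and dilations. We put no other restriction on the structuring elements, which may be unbounded or non-measurable. The resulting language is quite strong: for instance, a single closing computes the closure of every bounded set (Proposition~\ref{prop:closing}).

Our first result is a lower bound. No Minkowski formula computes the interior, even on unions of closed grid cubes, when these may be unbounded and of any mesh (Theorem~\ref{thm:interior}). The only local operators definable on all inputs are the Boolean ones (Corollary~\ref{cor:local}). On arbitrary inputs, the interior remains undefinable if infinitary connectives and fixed points are added to finitely many structuring elements (Theorem~\ref{thm:infinitary}). Non-definability results in a related spirit are known for expressions over sets of natural numbers~\cite{PD09} and for metric temporal modalities~\cite{HR07}. They concern other operators and specific families of primitives, whereas the primitives here range over all subsets of $\R^d$.

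Our second result shows how little is missing. With one variable denoting the origin, Minkowski formulas define exactly the same operators as formulas with arbitrary spatially variant structuring elements (Theorem~\ref{thm:simulation} and Corollary~\ref{cor:same}). Names for points have been used in morphological logic before~\cite{AO07}, but to our knowledge this equivalence is new. It bears on the representation theorems of Matheron~\cite{Mat75} and of Banon and Barrera~\cite{BB91}, and on their spatially variant counterpart~\cite{BCS08}. These write an operator as a union, infinite in general, of elementary operators. On nonempty bounded Borel sets, we obtain one finite formula that represents all translation-invariant operators (Theorem~\ref{thm:universal}).

\medskip
Section~\ref{sec:formulas} introduces the language and two cases where one opening or closing is enough. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:point} studies the effect of naming a point. Section~\ref{sec:rcc} applies the lower bound to the topological relations of qualitative spatial reasoning.

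\section{Morphological formulas}
\label{sec:formulas}

Throughout, $d\geq 1$ is fixed, $\R^d$ carries the maximum norm, $u=(1,0,\dots,0)$, and $\cont$ is the cardinality of $\R$.

\subsection{Definitions}

\begin{definition}[Structuring element]
A {\bf structuring element} on $\R^d$ is a family $\bB=(B_x)_{x\in\R^d}$ of subsets of $\R^d$. Its dilation and erosion are
$$D_\bB(X)=\bigcup_{x\in X}B_x,\qquad E_\bB(X)=\{x\mid B_x\subseteq X\}.$$
It is {\bf translation-invariant} if $B_x=x+B$ for some set $B$. We then identify it with $B$, so that $D_B(X)=X+B$.
\end{definition}

These are the conventions of~\cite{AB17}. We have $E_\bB=\neg D_{\check\bB}\neg$, where $\check B_x=\{z\mid x\in B_z\}$, and in particular $E_B=\neg D_{-B}\neg$.

\begin{definition}[Formulas]
{\bf General formulas} are built from variables, $\top$ and $\bot$ by finitely many applications of Boolean connectives and operators $D_\bB$ and $E_\bB$. A {\bf Minkowski formula} is one whose structuring elements are all translation-invariant. The {\bf size} of a formula is the number of its distinct subformulas that begin with an erosion or a dilation.
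\end{definition}

A formula $\varphi(p_1,\dots,p_m)$ maps subsets $X_1,\dots,X_m$ of $\R^d$ to a subset $\varphi(X_1,\dots,X_m)$. We also write $\varphi(v)$, where the \emph{valuation} $v:\R^d\to\{0,1\}^m$ lists the indicator functions of the $X_i$. In inductions we take $\neg$, $\wedge$ and dilations as primitive. Every Minkowski formula satisfies
\begin{equation}
\label{eq:inv}
\varphi(X_1+a,\dots,X_m+a)=\varphi(X_1,\dots,X_m)+a\qquad(a\in\R^d).
\end{equation}
The universal modality $U=E_{\R^d}$ and its dual $A=D_{\R^d}$ belong to the Minkowski language.

\begin{definition}[Digital region]
A {\bf digital region} is a union, finite or not, of closed cubes $\varepsilon(k+[0,1]^d)$ with $k\in\Z^d$, for some $\varepsilon>0$ depending on the region.
\end{definition}

\subsection{Examples}

The following two examples show what a lower bound has to use: invariance under all translations, and unbounded inputs.

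\begin{proposition}
\label{prop:opening}
Let $\Gamma$ be a proper subgroup of $\R^d$. There is a structuring element $\bB$ such that each $B_x$ is an open ball centered at $x$, $B_{x+g}=B_x+g$ for all $g\in\Gamma$, and $D_\bB E_\bB(X)=\inte X$ for all $X\subseteq\R^d$. For $\Gamma=\{0\}$, the relation $z\in B_x$ can be taken Borel.
\end{proposition}

\begin{proof}
Every nonempty open set meets infinitely many cosets of $\Gamma$. Otherwise, since it generates $\R^d$, the divisible group $\R^d/\Gamma$ would be finitely generated, hence trivial. Enumerate the pairs $(O,n)$, where $O$ is an open ball with rational center and radius and $n\geq1$. For each pair, choose a new coset that meets $O$, and give $B_x$ radius $1/n$ for all $x$ in this coset. Use radius $1$ elsewhere. For each $n$, the centers of the balls of radius $1/n$ are dense, so the $B_x$ form a base. Hence $D_\bB E_\bB(X)=\bigcup\{B_x\mid B_x\subseteq X\}=\inte X$. For $\Gamma=\{0\}$, the radius is constant outside a countable set.
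\end{proof}

\begin{proposition}
\label{prop:closing}
There is an open set $B=-B$ containing $0$ such that $E_BD_B(X)=\cl X$ for every bounded set $X$.
\end{proposition}

\begin{proof}
Let $b_0=0$ and $b_{\pm n}=\pm4^nu$ for $n\geq1$. Let $B$ be the union, over $n\in\Z$, of the open balls with center $b_n$ and radius $1/(|n|+1)$. As $B$ is open, $\cl X+B=X+B$, so $\cl X\subseteq E_BD_B(X)$.

Conversely, suppose that $x+B\subseteq X+B$. For $n\geq 1$, write $x+b_n=x_n+b_m+w$ with $x_n\in X$ and $\|w\|<1/(|m|+1)$. Then $\|b_n-b_m\|\leq\|x-x_n\|+1$ is bounded independently of $n$. For large $n$ this forces $m=n$, and so $\|x-x_n\|<1/(n+1)$. Thus $x\in\cl X$.
\end{proof}

The interior of bounded sets is then definable too, as $X\setminus\cl(D_V(X)\setminus X)$, where $V$ is the unit ball.

\section{Topological modalities are not Minkowski definable}
\label{sec:lower}

\subsection{Reduction to finite structuring elements}

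We construct a background image on which every dilation of a given formula by an infinite set is constant, and remains so after any small modification. Making large gates constant is the idea of the restriction method for circuits~\cite{FSS84}. To treat all translates at once we use the local lemma, as Erd\H{o}s and Lov\'asz did for colorings of translates of a finite set~\cite{EL75}. We need it in the following form~\cite[Chapter~5]{AS16}.

\begin{lemma}[Local lemma]
Consider finitely many events, each determined by a set of variables from an independent family. Suppose that each has probability at most $\beta$ and shares variables with at most $\Delta$ others. If $\mathrm{e}\beta(\Delta+1)\leq1$, then with positive probability none of them occurs.
\end{lemma}

Let $C\subseteq\{0,1\}^m$ be a nonempty set of \emph{colors}. A $C$-valuation is a valuation with values in $C$. Given $\varepsilon>0$, the \emph{pixel} of index $k\in\Z^d$ is $\varepsilon(k+[0,1)^d)$. We write $k(x)$ for the index of the pixel containing $x$, and $N(x)=\{k\in\Z^d\mid\|k-k(x)\|\leq1\}$.

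\begin{definition}[Admissible valuation]
Let $c:\Z^d\to C$. A $C$-valuation $v$ {\bf follows} $c$ at $x$ if, whenever $c$ is constant on $N(x)$, $v(x)$ equals this constant. It is {\bf admissible} if it follows $c$ at all points outside some set of diameter at most $\varepsilon$.
\end{definition}

To a Minkowski formula $\psi$ we associate, by induction, a formula $\psi^*$ whose structuring elements are finite. The map $*$ fixes variables and constants, and commutes with the connectives and with $D_B$ for finite $B$. For infinite $B$, we set
$$(D_B\chi)^*=\begin{cases}
\bot&\text{if $\chi^*(v)=\emptyset$ for every $C$-valuation $v$,}\\
\top&\text{otherwise.}\end{cases}$$

\begin{theorem}
\label{thm:window}
For every Minkowski formula $\varphi$ and every $C$, there are $\varepsilon>0$ and a periodic map $c:\Z^d\to C$ such that $\psi(v)=\psi^*(v)$ for every subformula $\psi$ of $\varphi$ and every admissible valuation $v$.
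\end{theorem}

\begin{proof}
\emph{Windows.} The starred formulas use finite structuring elements only. Hence there is a finite set $F\ni0$ such that, for every subformula $\psi$, whether $x\in\psi^*(v)$ is determined by the pattern $(v(x+f))_{f\in F}$, by a rule independent of $x$.

Let $D_{B_j}\chi_j$, $1\leq j\leq t$, be the subformulas with $B_j$ infinite that are sent to $\top$. If $t=0$, any $\varepsilon$ and any constant $c$ will do in the final induction, so assume $t\geq1$. For each $j$, fix a pattern $w_j:F\to C$ that makes $\chi_j^*$ true.

Let $n\geq2$ be an integer, to be chosen below. As $B_j$ is infinite, we can successively choose $n$ points of $-B_j$, forming a set $T_j$, such that the sets $a+F$ with $a\in T_j$ are pairwise disjoint. Let $S=\bigcup_j(T_j+F)$, so that $|S|\leq t|F|n$. Choose $\varepsilon$ such that distinct points of $S$ are at distance at least $3\varepsilon$, and an integer $L>\diam(S)/\varepsilon+3$. For every $x$, the sets $N(x+s)$ with $s\in S$ are then pairwise disjoint, and reduction modulo $L$ is injective on their union.

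\medskip\noindent
\emph{Random coloring.} Color the elements of $(\Z/L\Z)^d$ independently and uniformly from $C$, and let $c$ be the periodic extension. Say that $a\in T_j$ is a \emph{witness} for $(j,x)$ if
$$c(k)=w_j(f)\quad\text{for all $f\in F$ and all $k\in N(x+a+f)$.}$$
For fixed $(j,x)$, these $n$ events are independent, and each has probability $\gamma=|C|^{-3^d|F|}$, which does not depend on $n$. Call $(j,x)$ \emph{bad} if it has fewer than two witnesses. In that case some $n-1$ elements of $T_j$ all fail to be witnesses, so the probability of being bad is at most
$$\beta=n(1-\gamma)^{n-1}.$$

The bad event depends on $x$ only through the map $s\mapsto k(x+s)\bmod L$ on $S$. We index the events by $j$ and this map, so that there are finitely many. Each involves at most $3^d|S|$ of the random colors.

Fix one of these colors. If the event for $(j,x)$ involves it, then, up to a translation of $x$ by $\varepsilon L\Z^d$, some point of $x+S$ lies in one of $3^d$ fixed pixels. Thus $x$ lies in one of $3^d|S|$ half-open cubes of side $\varepsilon$. In such a cube, for each $s$ and $i$, the $i$-th coordinate of $k(x+s)$ is a monotone function of the $i$-th coordinate of $x$ with at most one jump. So the cube gives at most $(|S|+1)^d$ maps. Each event therefore shares colors with at most
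$$\Delta=9^d\,t\,|S|^2(|S|+1)^d$$
others. This is bounded by a polynomial in $n$, while $\beta$ decreases exponentially. For large $n$, the local lemma gives a coloring $c$ for which no pair $(j,x)$ is bad.

\medskip\noindent
\emph{Induction.} Let $v$ be admissible, with exceptional set $Z$. We prove $\psi(v)=\psi^*(v)$ by induction on $\psi$. Only the case $\psi=D_B\chi$ with $B$ infinite needs an argument. If $\psi^*=\bot$, then $\chi(v)=\chi^*(v)=\emptyset$, so $\psi(v)=\emptyset$.

Otherwise $\psi=D_{B_j}\chi_j$ for some $j$. Let $x\in\R^d$. The set $Z$ contains at most one point of $x+S$. As $(j,x)$ has two witnesses, one of them, say $a$, satisfies $(x+a+F)\cap Z=\emptyset$. Then $v(x+a+f)=w_j(f)$ for all $f\in F$, so $x+a\in\chi_j^*(v)=\chi_j(v)$. Since $-a\in B_j$, we get $x\in\psi(v)$. Hence $\psi(v)=\R^d$.
\end{proof}

\begin{corollary}
\label{cor:pointwise}
In the setting of Theorem~\ref{thm:window}, let $v$ follow $c$ everywhere and be constant on the interior of each pixel. There is a nonempty open cube $I$, contained in the interior of a pixel, with the following property. For each subformula $\psi$ there is $C_\psi\subseteq C$ such that
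$$\psi(v')\cap I=\{x\in I\mid v'(x)\in C_\psi\}$$
for every $C$-valuation $v'$ equal to $v$ outside $I$.
\end{corollary}

\begin{proof}
Take $F$ as above, and choose $x_0$ such that no point of $x_0+F$ is on the boundary of a pixel. Let $I$ be an open cube around $x_0$, so small that each $I+f$ lies in the interior of a pixel and is disjoint from $I$ if $f\neq0$. Then $v'$ is admissible. For $x\in I$ and $f\in F\setminus\{0\}$, the color $v'(x+f)=v(x_0+f)$ depends neither on $x$ nor on $v'$. So membership of $x$ in $\psi(v')=\psi^*(v')$ depends on $v'(x)$ only.
\end{proof}

\subsection{Interior and other local operators}

\begin{theorem}
\label{thm:interior}
For every Minkowski formula $\varphi(p)$, there is a digital region $X'$ with $\varphi(X')\neq\inte X'$. If each structuring element of $\varphi$ is bounded or equal to $\R^d$, then $X'$ can be taken compact.
\end{theorem}

\begin{proof}
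Apply Theorem~\ref{thm:window} with $C=\{0,1\}$, and let $X$ be the union of the closures of the pixels of color $1$. Its indicator function follows $c$ everywhere and is constant on the interior of each pixel. Let $I$ be given by Corollary~\ref{cor:pointwise}. For a large integer $\ell$, there is a closed cell $Q\subseteq I$ of the grid of mesh $\varepsilon/\ell$. Set
$$X'=X\setminus\inte Q\ \text{ if }I\subseteq X,\qquad X'=X\cup Q\ \text{ if }I\cap X=\emptyset.$$
In both cases, $X'$ is a digital region of mesh $\varepsilon/\ell$, equal to $X$ outside $I$. The set $X'\cap I$ contains an interior point of $X'$, and also a boundary point of $X'$, namely a corner of $Q$. By Corollary~\ref{cor:pointwise}, no subformula of $\varphi$ distinguishes these two points. Hence $\varphi(X')\neq\inte X'$.

For the second claim, let $\varphi_1,\dots,\varphi_r$ be obtained from $\varphi$ by replacing the outermost subformulas $A\chi$ by $\top$ or $\bot$ in all possible ways. For every set $Y$, we have $\varphi(Y)=\varphi_i(Y)$ for some $i$. Apply the construction above to $\bigwedge_i\varphi_i$. The $\varphi_i$ have bounded structuring elements, so their values on $I$ do not change when we delete the cells of $X'$ that are far enough from $I$. For the resulting compact region, no $\varphi_i$ distinguishes the two points, and so neither does $\varphi$.
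\end{proof}

Call an operator $\Psi:\mathcal{P}(\R^d)^m\to\mathcal{P}(\R^d)$ \emph{local} if valuations that agree on an open set have images that agree on that set. Every formula of the topological modal logic {\bf TMPL} of~\cite{AB17} defines a local operator, and so does the derived set.

\begin{corollary}
\label{cor:local}
A local operator is defined on all valuations by a Minkowski formula if and only if it is a Boolean combination of its arguments.
\end{corollary}

\begin{proof}
Let $\varphi$ define a local operator. Apply Corollary~\ref{cor:pointwise} with $C=\{0,1\}^m$ and $v(x)=c(k(x))$. Given any valuation $v_1$, let $v'$ be $v_1$ on $I$ and $v$ elsewhere. By locality, a point $x\in I$ belongs to $\varphi(v_1)$ if and only if $v_1(x)\in C_\varphi$. By~(\ref{eq:inv}), the same holds for all $x\in\R^d$. The converse is immediate.
\end{proof}

\subsection{Extension to infinitary connectives and fixed points}

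Morphological algorithms often iterate an operator until stability, which a finite window cannot describe. We handle this by a different argument, which combines the classical constructions of Vitali and Bernstein sets and uses the axiom of choice.

\begin{theorem}
\label{thm:infinitary}
Let $\mathcal{B}$ be a finite family of subsets of $\R^d$. There is a family $\mathcal{A}\subseteq\mathcal{P}(\R^d)$ that is closed under complements, arbitrary unions, and $D_B$ and $E_B$ for $B\in\mathcal{B}$, but not under closure. Hence neither closure nor interior can be defined on all sets from these operators, even with infinitary connectives and least and greatest fixed points.
\end{theorem}

\begin{proof}
We may assume that $\mathcal{B}$ is closed under $B\mapsto-B$, so it suffices to consider dilations. Call $B\in\mathcal{B}$ \emph{small} if $|B|<\cont$, and \emph{large} otherwise. Let $H$ be the group generated by $u$ and the small members. Then $|H|<\cont$, so every set of cardinality $\cont$ meets $\cont$ cosets of $H$.

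Let $B$ be large. A countable union of sets of cardinality less than $\cont$ has cardinality less than $\cont$, by K\"onig's theorem. Using a countable base, it follows that $B$ has two distinct points all of whose neighborhoods contain $\cont$ points of $B$. Fix such a pair for each large $B$. Let $I$ be an open ball centered at $0$, with diameter less than $1$ and less than the distance within each pair. For every $x$ and every large $B$, one of the two corresponding points of $x-B$ is outside $\cl I$. So $(x-B)\setminus I$ meets $\cont$ cosets.

We build a set $X$, disjoint from $I$, with exactly one point in each coset of $H$.
\begin{enumerate}
\item Put in $X$ the point $-u$, a point $z\notin H$ with $\|z\|>3$, and a sequence converging to $z+u$, chosen outside $I$ and in distinct new cosets.
\item Enumerate the pairs $(x,B)$, with $x\in\R^d$ and $B$ large, by ordinals less than $\cont$. For each pair in turn, add a point of $(x-B)\setminus I$ from a new coset. This is possible since fewer than $\cont$ cosets have been used.
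\item Add a point outside $I$ from each remaining coset. This is possible since cosets are unbounded.
\end{enumerate}

The sets $X+h$ with $h\in H$ partition $\R^d$. Hence $\mathcal{A}=\{X+T\mid T\subseteq H\}$ is closed under complements and arbitrary unions. If $B$ is small, then $D_B(X+T)=X+(T+B)\in\mathcal{A}$. If $B$ is large, then $X+B=\R^d$ by step~2, so $D_B(X+T)$ is $\emptyset$ or $\R^d$. However, $X+u$ contains both $0\notin\cl X$ and $z+u\in\cl X$. So $X\in\mathcal{A}$ and $\cl X\notin\mathcal{A}$.

Finally, least and greatest fixed points of monotone operators are reached by transfinite iteration from $\emptyset$ and $\R^d$. By induction on formulas, they do not lead out of $\mathcal{A}$.
\end{proof}

The family $\mathcal{B}$ cannot be countably infinite here, because $\cl X$ is the intersection of the dilations of $X$ by the balls of radius $1/n$. Nor can $X$ be a digital region, if infinitary connectives are allowed. Indeed, for closed $X$,
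$$\inte X=\bigcup_{n\geq1}\ \bigcap\,\{X-h\mid h\in(\Z+\sqrt2\,\Z)^d,\ \|h\|<1/n\},$$
and all these translations are compositions of finitely many.

\section{Spatially variant operators from one named point}
\label{sec:point}

We now add a variable $o$ that denotes a single point. If it denotes the origin, then $D_M(o)=M$, so any fixed set $M$ is available as a mask.

\subsection{Coding pairs of points}

We code a pair $e=(x_1,x_2)$ by a point $y(e)$, in such a way that fixed dilations and masks can pass from $x_i$ to $y(e)$ and back. The difficulty is that a dilation applies the displacement intended for one pair to all the others. Property~(b) below lets a mask discard these unwanted results. It is an infinite analogue of the condition defining tricolored sum-free sets~\cite{BCC17}. The two \emph{sides} of a set $P$ are $P$ and its complement.

\begin{lemma}
\label{lem:pairing}
There are Borel sets $P_1,P_2\subseteq\R^d$ and an injective Borel map $y:\R^d\times\R^d\to\R^d$ such that, for $i\in\{1,2\}$ and all $e=(x_1,x_2)$ and $e'=(x_1',x_2')$:
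\begin{itemize}
\item[(a)] $x_i$ and $y(e)$ are on opposite sides of $P_i$;
\item[(b)] if $e\neq e'$ and $x_i,x_i'$ are on the same side of $P_i$, then $y(e)-y(e')+x_i'$ is on the other side.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a bijection $n:\{1,2\}\times\N\times\N\to\N$. Let $\theta^i_{rs}:\R^d\to\R/\Z$ be the group homomorphism that multiplies the first coordinate by $10^{n(i,r,s)}$ and reduces it modulo $1$. For fixed $i$ and $z$, we view $(\theta^i_{rs}(z))_{r,s}$ as an infinite matrix, with rows indexed by $r$. Writing $|\cdot|$ for the distance to $0$ in $\R/\Z$, define
$$P_i=\{z\mid\exists r\ \forall s,\ |\theta^i_{rs}(z)|\leq1/5\}.$$
This is a countable union of closed sets. Since every column meets every row, we have:
\begin{itemize}
\item[(R)] if some row of the matrix of $z$ is entirely within $1/5$ of $0$, then $z\in P_i$;
\item[(C)] if some column is entirely within $1/5$ of $1/2$, then $z\notin P_i$.
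\end{itemize}

Let $O_0,O_1,\dots$ enumerate the open balls of $\R^{2d}$ with rational center and radius. For $e=(x_1,x_2)$, define targets in $[0,1)$, identified with $\R/\Z$, by
$$t^i_{rs}(e)=\begin{cases}
\theta^i_{rs}(x_i)&\text{if $x_i\notin P_i$ and $e\in O_r$,}\\
0&\text{if $x_i\notin P_i$ and $e\notin O_r$,}\\
\theta^i_{rs}(x_i)&\text{if $x_i\in P_i$ and $e\in O_s$,}\\
1/2&\text{if $x_i\in P_i$ and $e\notin O_s$,}
\end{cases}$$
and set
$$y(e)=\Big(\sum_{i,r,s}\lfloor10\,t^i_{rs}(e)\rfloor\,10^{-n(i,r,s)-1}\Big)u.$$
This map is Borel. Let $a=\lfloor10\,t^i_{rs}(e)\rfloor$. Both $t^i_{rs}(e)$ and $\theta^i_{rs}(y(e))$ lie in the arc $[a/10,(a+1)/10]$, so
\begin{equation}
\label{eq:approx}
|\theta^i_{rs}(y(e))-t^i_{rs}(e)|\leq1/10.
\end{equation}

For (a), choose $k$ with $e\notin O_k$. If $x_i\notin P_i$, row $k$ of the matrix of $y(e)$ is within $1/10$ of $0$, and (R) applies. If $x_i\in P_i$, column $k$ is within $1/10$ of $1/2$, and (C) applies.

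For (b), choose $k$ with $e'\in O_k$ and $e\notin O_k$, and let $z=y(e)-y(e')+x_i'$. By~(\ref{eq:approx}), $\theta^i_{rs}(z)$ is within $1/5$ of
$$t^i_{rs}(e)-t^i_{rs}(e')+\theta^i_{rs}(x_i').$$
If $x_i,x_i'\notin P_i$, this is $0$ on row $k$, so $z\in P_i$. If $x_i,x_i'\in P_i$, it is $1/2$ on column $k$, so $z\notin P_i$.

Finally, suppose that $y(e)=y(e')$ with $e\neq e'$. By (a), $x_1$ and $x_1'$ are on the same side of $P_1$. Then (b) puts $x_1'$ on the other side, a contradiction.
\end{proof}

\subsection{Simulation of arbitrary structuring elements}

\begin{theorem}
\label{thm:simulation}
There is a Minkowski formula $\Theta_K(p,o)$ of size at most $7$, with six fixed Borel structuring elements and one parameter $K\subseteq\R^d$, with the following property. For every structuring element $\bB$ on $\R^d$, there is $K$ such that
$$\Theta_K(X,\{0\})=D_\bB(X)\qquad\text{for all }X\subseteq\R^d.$$
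If the relation $z\in B_x$ is Borel, then $K$ can be taken Borel.
\end{theorem}

\begin{proof}
Write $P_i^1=P_i$ and $P_i^0=\R^d\setminus P_i$. For $i\in\{1,2\}$ and $\sigma\in\{0,1\}$, let
$$V_i^\sigma=\{y(x_1,x_2)-x_i\mid (x_1,x_2)\in\R^d\times\R^d,\ x_i\in P_i^\sigma\}.$$
We claim that, for $e=(x_1,x_2)$ with $x_i\in P_i^\sigma$ and for $x\in P_i^\sigma$,
\begin{equation}
\label{eq:key}
y(e)-x\in V_i^\sigma\iff x=x_i.
\end{equation}
The implication from right to left holds by definition. Conversely, suppose that $y(e)-x=y(e')-x_i'$ with $x_i'\in P_i^\sigma$. Then $y(e)-y(e')+x_i'=x\in P_i^\sigma$, so $e=e'$ by (b), and $x=x_i$.

Let $K=\{y(x_1,x_2)\mid x_2\in B_{x_1}\}$. Given $X$, form
\begin{align*}
Z&=K\cap\bigcup_{\sigma\in\{0,1\}}\Big(P_1^{1-\sigma}\cap D_{V_1^\sigma}(X\cap P_1^\sigma)\Big),\\
W&=\bigcup_{\sigma\in\{0,1\}}\Big(P_2^{\sigma}\cap D_{-V_2^\sigma}(Z\cap P_2^{1-\sigma})\Big).
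\end{align*}
By (a), $y(e)\in P_1^{1-\sigma}$ means that $x_1\in P_1^\sigma$. For this $\sigma$, (\ref{eq:key}) shows that $y(e)\in D_{V_1^\sigma}(X\cap P_1^\sigma)$ if and only if $x_1\in X$. Therefore
$$Z=\{y(x_1,x_2)\mid x_1\in X,\ x_2\in B_{x_1}\}.$$
Next, let $x\in P_2^\sigma$. By (a), $x\in W$ if and only if some $y(e)\in Z$ has $x_2\in P_2^\sigma$ and $y(e)-x\in V_2^\sigma$. By~(\ref{eq:key}), this says that some $y(e)\in Z$ has $x_2=x$. Hence $W=D_\bB(X)$.

We obtain $\Theta_K$ by writing the masks as $D_{P_1}(o)$, $D_{P_2}(o)$ and $D_K(o)$. With the four dilations above, this makes seven.

It remains to check that the sets are Borel. The image of a Borel set under a Borel map that is injective on it is Borel (the Lusin--Souslin theorem~\cite[Section~15.A]{Kec95}). This applies to $K$ when the relation is Borel. It also applies to $V_i^\sigma$, since the proof of~(\ref{eq:key}) shows that $e\mapsto y(e)-x_i$ is injective on $\{e\mid x_i\in P_i^\sigma\}$.
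\end{proof}

\begin{corollary}
\label{cor:same}
General formulas define the same operators on $\mathcal{P}(\R^d)$ as Minkowski formulas with one additional variable denoting $\{0\}$. A general formula of size $s$ has a translation of size at most $5s+2$.
\end{corollary}

\begin{proof}
Write erosions as duals of dilations, and replace each dilation by an instance of $\Theta_K$. The subformulas $D_{P_1}(o)$ and $D_{P_2}(o)$ are common to all instances. Conversely, $\{0\}=D_\bB(\top)$ when $B_x=\{0\}$ for all $x$.
\end{proof}

\begin{corollary}
\label{cor:named}
There is a Minkowski formula $\iota(p,o)$ of size at most $12$, with Borel structuring elements, such that $\iota(X,\{a\})=\inte X$ for all $X\subseteq\R^d$ and all $a\in\R^d$.
\end{corollary}

\begin{proof}
Translate the opening of Proposition~\ref{prop:opening} with $\Gamma=\{0\}$. This gives the claim for $a=0$. By~(\ref{eq:inv}), $\iota(X,\{a\})=a+\inte(X-a)=\inte X$.
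\end{proof}

The result does not depend on which point is named, and yet the name cannot be eliminated. This is a failure of Craig interpolation. The formula $\nu(o)=A(o\wedge\neg D_{\R^d\setminus\{0\}}(o))$ says that $o$ is a singleton, so
$$\big(\nu(o)\wedge\iota(p,o)\big)\Rightarrow\big(\nu(o')\Rightarrow\iota(p,o')\big)$$
is valid on $\R^d$. An interpolant in $p$ would define the interior. By Theorem~\ref{thm:interior}, no Minkowski formula is an interpolant, even with new structuring elements.

\subsection{A finite representation of translation-invariant operators}

A nonempty bounded input can supply the named point itself. This gives a statement reminiscent of Kolmogorov's superposition theorem~\cite{Kol57}, in which the inner operations are fixed once and for all.

\begin{theorem}
\label{thm:universal}
Let $\mathcal{C}$ be the family of nonempty bounded Borel subsets of $\R^d$. There is a Minkowski formula $\Omega_K(p)$ of size at most $20$, whose structuring elements are fixed except for one parameter $K$, with the following property. For every $\Psi:\mathcal{C}\to\mathcal{P}(\R^d)$ that commutes with translations, there is $K\subseteq\R^d$ such that $\Omega_K(X)=\Psi(X)$ for all $X\in\mathcal{C}$.
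\end{theorem}

\begin{proof}
As $|\mathcal{C}|=\cont$, we can fix a bijection $t\mapsto X_t$ from $\R^d$ to $\mathcal{C}$. Define three structuring elements by
$$F_x=\{t\mid x\notin X_t\},\qquad G_x=\{t\mid x\in X_t\},\qquad H_t=\Psi(X_t).$$
Then $t\notin D_{\mathbf F}(X)$ if and only if $X\subseteq X_t$, and $t\notin D_{\mathbf G}(\R^d\setminus X)$ if and only if $X_t\subseteq X$. So the general formula
$$D_{\mathbf H}\big(\neg D_{\mathbf F}(p)\wedge\neg D_{\mathbf G}(\neg p)\big)$$
defines $\Psi$ on $\mathcal{C}$. Its translation $\omega(p,o)$ has size at most $17$, and only the mask that codes $\mathbf H$ depends on $\Psi$. By~(\ref{eq:inv}), $\omega(X,\{a\})=a+\Psi(X-a)=\Psi(X)$ for all $X\in\mathcal{C}$ and all $a$.

Let $B$ be as in Proposition~\ref{prop:closing}, and let $\Lambda$ be the set of nonzero vectors whose first nonzero coordinate is positive. For $X\in\mathcal{C}$, the nonempty compact set $\cl X$ has a lexicographically least point $a$. The formula
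$$E_BD_B(p)\wedge\neg D_\Lambda E_BD_B(p),$$
of size $3$, has value $\{a\}$ at $X$. Substituting it for $o$ in $\omega$ gives $\Omega_K$.
\end{proof}

The structuring elements in this theorem are not claimed to be Borel. Boundedness of the inputs cannot be dropped, by Theorem~\ref{thm:interior}. Nor can $\mathcal{C}$ be replaced by all nonempty bounded sets. These form $2^\cont$ translation classes, each of which may be sent to $\emptyset$ or to $\R^d$. This gives $2^{2^\cont}$ operators, while there are only $2^\cont$ formulas.

\section{Application to qualitative spatial reasoning}
\label{sec:rcc}

In~\cite[Section~5.1.1]{AB17}, an erosion and a dilation are used to distinguish tangential from non-tangential proper parts in the calculus RCC-8~\cite{RCC92}. We now determine how much of RCC-8 can be obtained from translation-invariant structuring elements, under the usual point-set semantics. A \emph{region} is a nonempty subset of $\R^d$ equal to the closure of its interior. Two regions $X$ and $Y$ are in exactly one of the following eight relations:
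\begin{itemize}
\item ${\bf DC}$: $X\cap Y=\emptyset$;
\item ${\bf EC}$: $X\cap Y$ is nonempty and has empty interior;
\item ${\bf PO}$: $X\cap Y$ has nonempty interior, and neither region contains the other;
\item ${\bf EQ}$: $X=Y$;
\item ${\bf TPP}$: $X\subsetneq Y$ and $X\not\subseteq\inte Y$, and its converse ${\bf TPPi}$;
\item ${\bf NTPP}$: $X\subsetneq Y$ and $X\subseteq\inte Y$, and its converse ${\bf NTPPi}$.
\end{itemize}
A formula $\varphi(p,q)$ \emph{expresses} a relation between regions if $\varphi(X,Y)=\R^d$ exactly for the pairs in the relation.

\begin{theorem}
A union of RCC-8 relations is expressed by a Minkowski formula if and only if it contains both or neither of ${\bf TPP}$ and ${\bf NTPP}$, and both or neither of ${\bf TPPi}$ and ${\bf NTPPi}$. The same holds if regions are restricted to nonempty digital regions.
\end{theorem}

\begin{proof}
$\Longleftarrow$: A closed set $Z$ has nonempty interior if and only if $Z+\mathbb{Q}^d=\R^d$. One direction follows from the density of $\mathbb{Q}^d$, and the other from the Baire category theorem. Hence the formulas
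$$A(p\wedge q),\qquad U D_{\mathbb{Q}^d}(p\wedge q),\qquad U(p\Rightarrow q),\qquad U(q\Rightarrow p)$$
express that the regions meet, that their interiors meet, and the two inclusions. They take only the values $\emptyset$ and $\R^d$, and their Boolean combinations express all the stated unions.

\medskip
$\Longrightarrow$: Given $\varphi$, apply Theorem~\ref{thm:window} to $A\neg\varphi$ with $C=\{00,01,11\}$. The $C$-valuations are the pairs $X\subseteq Y$. Since $(A\neg\varphi)^*$ is $\top$ or $\bot$, the equality $\varphi(v)=\R^d$ holds for all admissible valuations or for none. We construct one admissible pair of digital regions in ${\bf NTPP}$ and another in ${\bf TPP}$.

Let $X$ be the union of the closed pixels of color $11$. Let $Y$ be the dilation by $[-\varepsilon/4,\varepsilon/4]^d$ of the union of the closed pixels of color $01$ or $11$. Then $X\subseteq\inte Y$. The pair $(X,Y)$ follows $c$ everywhere, because every closed pixel within distance $\varepsilon/4$ of $x$ has its index in $N(x)$.

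Both indicator functions are constant on the open cube of side $\varepsilon/2$ at the center of a pixel. Inside this cube, choose closed cubes $Q_1\supset Q_2\supset Q_3\supset Q_4$, each in the interior of the previous one. Let $Q_5\subsetneq Q_3$ be a closed cube sharing a corner with $Q_3$. We take all vertices in $\varepsilon\mathbb{Q}^d$, so that
$$Y'=(Y\setminus\inte Q_2)\cup Q_3,\qquad X_i=(X\setminus\inte Q_1)\cup Q_i\quad(i=4,5)$$
are nonempty digital regions. We have $X\setminus\inte Q_1\subseteq(\inte Y)\setminus Q_2\subseteq\inte Y'$. Also $Q_4\subseteq\inte Y'$, whereas the common corner of $Q_5$ and $Q_3$ is a boundary point of $Y'$. Neither $X_i$ contains $Q_3$. So $(X_4,Y')$ is in ${\bf NTPP}$ and $(X_5,Y')$ is in ${\bf TPP}$. Both pairs agree with $(X,Y)$ outside $Q_1$, and are therefore admissible. The converse relations are treated by exchanging $p$ and $q$.
\end{proof}

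All eight relations become expressible with a named point, by Corollary~\ref{cor:named}, and also on bounded regions, by Proposition~\ref{prop:closing}.

\section{Conclusion}

On $\R^d$, the separate treatment of topological modalities in~\cite{AB17} cannot be replaced by any finite combination of Boolean connectives and translation-invariant erosions and dilations. The obstruction disappears if invariance is required only under a proper subgroup of translations, if the inputs are bounded, or if one point is named. In the last case, the whole expressive power of spatially variant structuring elements is recovered.

The constructions of Section~\ref{sec:point} use infinite and irregular structuring elements, so they concern expressive power and do not give practical algorithms. Two questions remain. We do not know whether the sizes $7$, $12$ and $20$ are optimal. We also do not know whether fixed points, without infinitary connectives, suffice to define the interior of all digital regions. This case lies between Theorems~\ref{thm:interior} and~\ref{thm:infinitary}.

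\end{document}
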